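# Order-Optimal Momentum for Gradient Projection with a Small Fixed Stepsize in Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms of C-FISTA type for a quasi-variational inequality with a $\mu$-strongly monotone, $L$-Lipschitz operator use the problem only through the gradient projection map with a fixed stepsize $\gamma$. We determine, up to absolute constants, how fast such algorithms can be when $\gamma L$ is small. In an infinite-dimensional Hilbert space, with $\mu<L$ and $\gamma\le 1/L$, no deterministic method built on this map has a worst-case linear rate better than $1-4\mu\sqrt{\gamma/L}$ per evaluation, even for a fixed feasible set. A momentum algorithm that stores three vectors attains the rate $1-c\mu\sqrt{\gamma/L}$, provided that $\gamma L$ is below an absolute constant and the Lipschitz constant of the moving projection is at most $\min\{\mu/(2L),\sqrt{\gamma L}/8\}$. For large $\kappa=L/\mu$, this covers all problems and stepsizes admitted by Yao, Jolaoso and Shehu. At their central stepsize $\mu/L^2$, the exponent of $\kappa$ in the complexity falls from $2$ to $3/2$ and cannot fall further. Two-sequence schemes with constant coefficients, C-FISTA included, cannot go below the exponent $2$ at this stepsize.

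**Keywords:** Quasi-variational inequalities; C-FISTA; Lower complexity bounds; Strong monotonicity; Hilbert spaces

**2020 MSC classification:** 47J20, 47J25, 65K15, 90C60.

## 1 Introduction

Let $H$ be a real Hilbert space, let $\mathcal A:H\to H$, and let $K:H\rightrightarrows H$ have nonempty, closed and convex values. The *quasi-variational inequality* (QVI) asks for a point $x_*\in K(x_*)$ with

$$\langle \mathcal A(x_*),x-x_*\rangle\ge0\quad\text{for all }x\in K(x_*).\tag{1}$$

A constant $K$ gives an ordinary variational inequality. We suppose that $\mathcal A$ is $\mu$-strongly monotone and $L$-Lipschitz continuous, write $\kappa:=L/\mu$, and assume

$$\|P_{K(x)}(z)-P_{K(y)}(z)\|\le\lambda\|x-y\|,\qquad x,y,z\in H.\tag{2}$$

Many algorithms for (1) are built from the gradient projection map

$$T(w):=P_{K(w)}(w-\gamma\mathcal A(w)).\tag{3}$$

Antipin et al. [1] studied the iteration $x_{k+1}=T(x_k)$, and Mijajlović et al. [11] studied relaxed and two-step versions of it. Shehu et al. [15] added inertia:

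$$\begin{cases}w_k=x_k+\theta_k(x_k-x_{k-1}),\\ x_{k+1}=(1-\alpha_k)w_k+\alpha_kT(w_k).\end{cases}\tag{4}$$

Yao, Jolaoso and Shehu [18] adapted the C-FISTA of Garner and Zhang [6] to (1):

$$\begin{cases}w_k=(1-\theta)x_k+\theta z_k,\\ x_{k+1}=T(w_k),\\ z_{k+1}=\frac{\theta}{1+\theta}z_k+\frac1{1+\theta}w_k+\theta(x_{k+1}-w_k).\end{cases}\tag{5}$$

They proved linear convergence of (5) for $0<\theta\le(\sqrt5-1)/2$, and of a second momentum algorithm. Their hypotheses on $\lambda$ and $\gamma$ amount to

$$\lambda+\sqrt{1-2\gamma\mu+\gamma^2L^2}<1.\tag{6}$$

The square root is at least $1-\gamma\mu$, so (6) implies

$$0<\gamma<2\mu/L^2\qquad\text{and}\qquad\lambda<\gamma\mu.\tag{7}$$

With such stepsizes, the plain iteration needs at least of order $\kappa^2\log(1/\epsilon)$ steps to reach relative accuracy $\epsilon$. By contrast, the method of Nesterov and Scrimali [14] needs $O(\kappa\log(1/\epsilon))$ steps when $\lambda\le1/(2\kappa)$, but it uses $\mathcal A$ and the projections separately. We ask how much of this gap can be closed by keeping the middle line of (5) and replacing the other two lines by any rule at all.

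The closest earlier results concern unconstrained problems. Azizian et al. [3], building on [5], derived lower bounds and local rates from the shape of the Jacobian spectrum, and Kim et al. [7] treated cross-shaped spectra. Zhang and Wang [19] found the local complexity $\kappa^{3/2}$ for one particular method, negative momentum. Lee et al. [8] determined the complexity for a gradient plus a monotone remainder when the two parts are evaluated separately. These results do not answer our question. Without constraints, $T$ reveals $\mathcal A$, and the value of $\gamma$ is irrelevant.

**Our Contributions.** Put $s:=\mu\sqrt{\gamma/L}=\sqrt{\gamma L}/\kappa$. We

- prove that, for $\dim H=\infty$, $\mu<L$ and $\gamma\le1/L$, every deterministic method that evaluates $T$ at $N$ points has worst-case relative error at least $\frac12\big(\frac{1-s}{1+s}\big)^{2N+1}$, with no assumption of linear span, bounded memory or bounded queries (Theorem 3.6);
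- give an algorithm with constant coefficients that converges globally at the rate $1-cs$, when $\gamma L$ is below an absolute constant and $\lambda\le\min\{1/(2\kappa),\sqrt{\gamma L}/8\}$ (Theorem 3.3);
- deduce that, in infinite dimension and for large $\kappa$ and small $\epsilon$, the best complexity available under (6) is $\Theta(\kappa^{3/2}\log(1/\epsilon))$ (Corollary 3.7);
- show that, under (6) with $\kappa\ge2$ and $\dim H\ge3$, no choice of constant real coefficients in a two-sequence scheme such as (4) or (5) gives a rate below $1-24/(\kappa^2-2)$ (Theorem 4.3).

**Outline.** Section 2 fixes the model and proves an inequality for moving sets. Section 3 contains the algorithm and the matching lower bound. Section 4 uses two examples to bound the speed of two-sequence schemes, and Section 5 concludes.

## 2 Preliminaries

**Definition 2.1.** *For $0<\mu\le L$ and $\lambda\ge0$, the class $\mathcal P(\mu,L,\lambda)$ consists of the problems (1) that satisfy (2) and, for all $x,y\in H$,*

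$$\langle\mathcal A(x)-\mathcal A(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\|\mathcal A(x)-\mathcal A(y)\|\le L\|x-y\|.$$

The problems in $\mathcal P(\mu,L,0)$ have a fixed feasible set, and they belong to $\mathcal P(\mu,L,\lambda)$ for every $\lambda$.

**Definition 2.2.** *A* gradient projection method with $N$ calls *is a deterministic rule that knows $\mu,L,\lambda,\gamma$ and a starting point $x_0\in H$. For $k=0,\dots,N-1$, it chooses a query $w_k\in H$ as an arbitrary function of $T(w_0),\dots,T(w_{k-1})$. It returns a point $\hat x\in H$ that is an arbitrary function of the $N$ answers.*

For a closed convex set $C$ and $x\in C$, we have

$$x=P_C(u)\iff u-x\in N_C(x):=\{n:\langle n,y-x\rangle\le0\text{ for all }y\in C\}.\tag{8}$$

In particular, the solutions of (1) are the fixed points of $T$.

**Lemma 2.3** ([14, Corollary 2]). *If $\lambda<\mu/L$, every problem in $\mathcal P(\mu,L,\lambda)$ has exactly one solution.*

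Wachsmuth [17] showed that this threshold is sharp.

Let $\sigma_w(\xi):=\sup_{y\in K(w)}\langle\xi,y\rangle$. For $x\in K(w)$, define the gap

$$\Gamma(w,x;\xi):=\sigma_w(\xi)-\langle\xi,x\rangle\ge0.$$

It is convex in $\xi$ and vanishes for $\xi\in N_{K(w)}(x)$.

**Lemma 2.4.** *Under (2), all the functions $\sigma_w$ have the same effective domain $\mathcal D$. If $x\in K(w)$, $x'\in K(w')$, $n\in N_{K(w')}(x')$ and $\xi\in\mathcal D$, then*

$$\Gamma(w',x';\xi)\le\Gamma(w,x;\xi)+\langle n-\xi,x'-x\rangle+\lambda\|w'-w\|\,\|n-\xi\|.\tag{9}$$

*Proof.* The function $\psi_w(z):=\max_{y\in K(w)}\{\langle z,y\rangle-\frac12\|y\|^2\}$ has gradient $P_{K(w)}$; see [4]. By (2), the map $z\mapsto t^{-1}(\psi_{w'}-\psi_w)(tz)$ is $\lambda\|w'-w\|$-Lipschitz for every $t>0$. Moreover, $t^{-1}\psi_w(tz)$ increases to $\sigma_w(z)$ as $t\to\infty$.

Comparing $z$ with $0$ shows that the domains agree. Comparing $\xi$ with $n$ gives

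$$\sigma_{w'}(\xi)-\sigma_w(\xi)\le\sigma_{w'}(n)-\sigma_w(n)+\lambda\|w'-w\|\,\|n-\xi\|.$$

Since $\sigma_{w'}(n)=\langle n,x'\rangle$ and $\sigma_w(n)\ge\langle n,x\rangle$, inequality (9) follows. □

## 3 Main Results

We first give the algorithm and its rate, and then show that no gradient projection method improves its order. The convergence analysis uses the following condition.

**Assumption 3.1.** With $\theta:=\sqrt{\gamma L}>0$,

$$\lambda\le\min\Big\{\frac1{2\kappa},\ \frac\theta8\Big\}.$$

---

**Algorithm 1** Anchored FISTA Gradient Projection Algorithm

1: Put $\theta:=\sqrt{\gamma L}$, take $x_{-1}=x_0=z_0\in H$, and let $k:=0$.

2: Compute

$$\begin{cases}w_k=x_k+(1-7\theta)(x_k-x_{k-1})+9\theta^2(z_k-x_k),\\ x_{k+1}=P_{K(w_k)}(w_k-\gamma\mathcal A(w_k)),\\ z_{k+1}=(1-\theta)z_k+\theta x_k.\end{cases}\tag{10}$$

3: Increase $k$ by one and repeat Step 2.

---

**Remark 3.2.**

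(a) Each iteration evaluates $T$ once. The coefficients do not involve $\mu$ or $\lambda$.

(b) The algorithm combines Nesterov's extrapolation [13] with a weak pull towards the running average $z_k$. It can be read as a single-loop form of running an accelerated method on proximal subproblems, an idea familiar from Catalyst [10].

(c) The averaged normal $\bar n_k$ in the proof below plays the role of an estimate sequence [13], or of the weighted multipliers in [9].

**Theorem 3.3.** *There are absolute constants $\theta_0\in(0,1/8]$, $c\in(0,1)$ and $C>0$ with the following property. Consider a problem in $\mathcal P(\mu,L,\lambda)$, and suppose that $\gamma L\le\theta_0^2$ and Assumption 3.1 holds. Then Algorithm 1 satisfies*

$$\|x_k-x_*\|\le\frac{C}{\sqrt{\gamma L}}\Big(1-c\,\mu\sqrt{\gamma/L}\Big)^k\|x_0-x_*\|,\qquad k\ge0,\tag{11}$$

*where $x_*$ is the unique solution of (1).*

*Proof.* The solution exists by Lemma 2.3, and after a translation $x_*=0$. All constants in $O(\cdot)$ are absolute, for $0<\theta\le1/8$. We write $\Delta\xi_k:=\xi_{k+1}-\xi_k$ for any sequence, and put $m:=\gamma\mu=\theta^2/\kappa$.

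*Step 1: recursions.* Define

$$v_k:=x_k-x_{k-1},\quad p_k:=\theta(x_k-z_k),\quad g_k:=w_k-x_{k+1},\quad f_k:=\gamma(\mathcal A(w_k)-\mathcal A(0)).$$

By (10), we have $w_k=x_k+(1-7\theta)v_k-9\theta p_k$ and

$$\Delta v_k=-g_k-\theta(7v_k+9p_k),\qquad\Delta p_k=\theta(v_k-p_k)+\theta\Delta v_k.\tag{12}$$

With $y_k:=(1-7\theta)v_k-9p_k$ and $u_k:=16\theta x_k+y_k$, this gives

$$-g_k=\Delta u_k=16\theta v_{k+1}+\Delta y_k.\tag{13}$$

By (8) and (1),

$$n_k:=g_k-\gamma\mathcal A(w_k)\in N_{K(w_k)}(x_{k+1}),\qquad n_*:=-\gamma\mathcal A(0)\in N_{K(0)}(0).$$

Put $d_k:=n_k-n_*=g_k-f_k$. From now on $k\ge1$. Let $\bar n_1:=n_*$ and $\bar n_{k+1}:=(1-4\theta)\bar n_k+4\theta n_k$. These vectors lie in the convex set $\mathcal D$. Finally, let

$$h_k:=\theta^{-1}\big(\gamma\mathcal A(w_k)+\bar n_k\big)+4v_k+12p_k.$$

The definitions and (12) yield

$$n_k-\bar n_k=g_k+\theta(4v_k+12p_k-h_k),\qquad\Delta h_k=-4\theta h_k+\theta^{-1}\Delta f_k+12\theta\Delta v_k.\tag{14}$$

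*Step 2: gap inequalities.* Put $\varphi_k:=\Gamma(w_{k-1},x_k;n_*)$ and $B_k:=\Gamma(w_{k-1},x_k;\bar n_k)$. Lemma 2.4 gives

$$0\le\varphi_{k+1}\le\langle d_k,x_{k+1}\rangle+\lambda\|w_k\|\|d_k\|,\tag{15}$$

$$\langle d_{k-1},v_{k+1}\rangle\le\Delta\varphi_k+\lambda\|\Delta w_{k-1}\|\|d_{k-1}\|,\tag{16}$$

$$B_{k+1}\le(1-4\theta)\big[B_k+\langle n_k-\bar n_k,v_{k+1}\rangle+\lambda\|\Delta w_{k-1}\|\|n_k-\bar n_k\|\big].\tag{17}$$

For (15), which also holds at $k=0$, take $(w,x)=(0,0)$ and $(w',x')=(w_k,x_{k+1})$ in (9). For (16), take $(w,x)=(w_k,x_{k+1})$ and $(w',x')=(w_{k-1},x_k)$. For (17), interchange these two pairs, and note that convexity gives $B_{k+1}\le(1-4\theta)\Gamma(w_k,x_{k+1};\bar n_k)$.

*Step 3: the main energy.* Define $a_k,b_k\ge0$ and $D_k$ by

$$a_k^2:=\|v_k\|^2+\|p_k\|^2+\|h_k\|^2,\qquad b_k^2:=\|g_k\|^2+\|g_{k-1}\|^2,$$

$$D_k:=\theta a_k^2+b_k^2+\theta m\|w_k\|^2.$$

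We write $X\preceq Y$ for $X\le Y+O(\sqrt\theta D_k)$. Each of $\theta^2a_k^2$, $\theta a_kb_k$, $\theta b_k^2$ and $\theta^2m\|w_k\|^2$ is $O(\sqrt\theta D_k)$. We shall use

$$\Delta w_k=v_k+O(\theta a_k+b_k),\qquad\Delta w_{k-1}=v_{k+1}+g_k-g_{k-1}=O(a_k+b_k),$$

together with $\|\Delta f_j\|\le\theta^2\|\Delta w_j\|$ and $\lambda\le\theta$. Omitting the index $k$ on the right, we obtain from (12)–(14) and (17)

$$\begin{aligned}
\tfrac12\Delta\|u_k\|^2&\preceq-16\theta\langle g,x_{k+1}\rangle-\langle g,v\rangle+9\langle g,p\rangle+\tfrac12\|g\|^2,\\
\tfrac12\Delta\|v_k\|^2&\preceq-\langle g,v\rangle+\tfrac12\|g\|^2-\theta\big(7\|v\|^2+9\langle v,p\rangle\big),\\
\Delta\langle v_k,p_k\rangle&\preceq-\langle g,p\rangle+\theta\big(\|v\|^2-8\langle v,p\rangle-9\|p\|^2\big),\\
\tfrac12\Delta\|p_k\|^2&\preceq\theta\big(\langle v,p\rangle-\|p\|^2\big),\\
\Delta\|h_k\|^2&\preceq\theta\big(2\|h\|\|v\|-8\|h\|^2\big),\\
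\Delta B_k&\preceq-4\theta B+\langle g,v\rangle-\|g\|^2+\theta\big(4\|v\|^2+12\langle v,p\rangle+\|h\|\|v\|\big).
\end{aligned}$$

The first line uses $\frac12\Delta\|u_k\|^2=-\langle g,u_{k+1}\rangle-\frac12\|g\|^2$ and $y_{k+1}=v-g-9p+O(\theta a_k+\theta b_k)$. Set

$$Q_k:=\tfrac12\|u_k\|^2+\tfrac72\|v_k\|^2+9\langle v_k,p_k\rangle+\tfrac{39}2\|p_k\|^2+\|h_k\|^2+8B_k,$$

and add the six lines with the weights $1,7,9,39,1,8$. The terms in $\langle g,v\rangle$, $\langle g,p\rangle$ and $\langle v,p\rangle$ cancel. What remains of the terms in $v,p,h$ is

$$\theta\big(-8\|v\|^2-120\|p\|^2-8\|h\|^2+10\|h\|\|v\|\big)\le-3\theta a_k^2.$$

Hence

$$\Delta Q_k\preceq-16\theta\langle g_k,x_{k+1}\rangle-4\|g_k\|^2-3\theta a_k^2-32\theta B_k.\tag{18}$$

*Step 4: strong monotonicity.* We have $\|d_k\|\le\|g_k\|+\theta^2\|w_k\|$ and $\lambda\theta^2\le m/2$. Thus (15) gives

$$\begin{aligned}\langle g_k,x_{k+1}\rangle&=\langle d_k,x_{k+1}\rangle+\langle f_k,w_k\rangle-\langle f_k,g_k\rangle\\&\ge\tfrac m2\|w_k\|^2-\lambda\|w_k\|\|g_k\|-\langle f_k,g_k\rangle.\end{aligned}$$

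Assumption 3.1 implies $64\theta^2\lambda^2\le4\theta m$. By Young's inequality,

$$-16\theta\langle g_k,x_{k+1}\rangle\le16\theta\langle f_k,g_k\rangle+\|g_k\|^2-4\theta m\|w_k\|^2.\tag{19}$$

The first term on the right telescopes up to negligible errors. Indeed, by (13),

$$\langle f_k,g_k\rangle=-16\theta\langle f_k,v_{k+1}\rangle-\Delta\langle f_k,y_k\rangle+\langle\Delta f_k,y_{k+1}\rangle,$$

and the last term is $O(\theta^2(a_k+b_k)^2)$. Moreover,

$$-f_k=d_{k-1}-g_{k-1}-\Delta f_{k-1},\qquad\lambda\|d_{k-1}\|=O(a_k+b_k+m\|w_k\|).$$

So (16) gives $-\theta^2\langle f_k,v_{k+1}\rangle\preceq\theta^2\Delta\varphi_k$. Therefore

$$16\theta\langle f_k,g_k\rangle\preceq-\Delta R_k,\qquad R_k:=16\theta\langle f_k,y_k\rangle-256\theta^2\varphi_k.\tag{20}$$

Let $E_k:=Q_k+R_k+\|g_{k-1}\|^2$. By (18)–(20), we have $\Delta E_k\preceq-D_k-32\theta B_k$. For a sufficiently small absolute $\theta_0$, it follows that

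$$\Delta E_k\le-\tfrac12(D_k+\theta B_k).\tag{21}$$

*Step 5: the rate.* Put $V_k:=\theta^2\|x_k\|^2+a_k^2+\|g_{k-1}\|^2+B_k$. The form $\frac72\|v\|^2+9\langle v,p\rangle+\frac{39}2\|p\|^2$ is positive definite, and $u_k=16\theta x_k+O(a_k)$. Hence $Q_k+\|g_{k-1}\|^2$ lies between two positive absolute multiples of $V_k$.

Since $w_k=x_k+O(a_k)$ and $w_{k-1}=x_k+g_{k-1}$, both $\|f_k\|$ and $\|d_{k-1}\|$ are $O(\sqrt{V_k})$. By (15), $\varphi_k=O(V_k/\theta)$, and so $R_k=O(\theta V_k)$. After decreasing $\theta_0$ if necessary, $E_k$ also lies between two positive absolute multiples of $V_k$.

Using $x_k=w_k+O(a_k)$ and $\kappa m=\theta^2$, we get

$$V_k=O\big(\tfrac\kappa\theta(D_k+\theta B_k)\big).$$

Thus (21) gives $E_{k+1}\le(1-2c\theta/\kappa)E_k$ for an absolute $c\in(0,1)$.

Finally, $w_0=x_0$ and $\|x_1\|\le(1+\theta^2+\lambda)\|x_0\|$. Also $h_1=\theta^{-1}f_1+4v_1+12p_1$ and $B_1=\varphi_1$. With (15) at $k=0$, this shows $V_1=O(\|x_0\|^2)$. Since $\theta^2\|x_k\|^2\le V_k$ and $\theta/\kappa=\mu\sqrt{\gamma/L}$, estimate (11) follows. □

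**Corollary 3.4.** *Consider a problem in $\mathcal P(\mu,L,\lambda)$ with $\kappa\ge2/\theta_0^2$. Then (11) holds whenever (6) does. If $\gamma=\mu/L^2$ and $\lambda\le1/(2\kappa)$, then Algorithm 1 satisfies*

$$\|x_k-x_*\|\le C\sqrt\kappa\,(1-c\kappa^{-3/2})^k\|x_0-x_*\|.$$

*Proof.* Under (6), the bounds (7) give $\theta^2<2/\kappa\le\theta_0^2$ and $\lambda<\theta^2/\kappa$, so Assumption 3.1 holds. In the second case $\theta=\kappa^{-1/2}$, and $1/(2\kappa)\le\theta/8$ because $\kappa\ge16$. □

We turn to the lower bound. Near a solution, curvature of the feasible set can give the derivative of $T$ real eigenvalues throughout $(0,1-\gamma\mu]$. The skew part of $\mathcal A$ can contribute a short vertical segment at the right end of this interval. The next lemma measures the difficulty of the resulting T-shaped spectrum. Put

$$\varrho:=\frac{1-s}{1+s},\qquad s=\mu\sqrt{\gamma/L}.$$

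**Lemma 3.5.** *Let $0<\mu<L$, $0<\gamma\le1/L$ and $n\ge1$. There exist numbers $\gamma\mu<m<\eta<\gamma L$, a Euclidean space $Y$, a unit vector $y_*\in Y$, a skew-symmetric operator $S$ on $Y$ with $\|S\|\le\sqrt{\eta^2-m^2}$, and a symmetric positive semidefinite operator $G$ on $Y$ with the following properties. For*

$$M:=mI+S,\qquad J:=(I+G)^{-1}(I-M),$$

*the operator $I-J$ is invertible, $\|J\|\le2$, $\|GJ\|\le1$, and*

$$\|p(J)y_*\|\ge\tfrac12\varrho^n|p(1)|\tag{22}$$

*for every real polynomial $p$ of degree at most $n$.*

*Proof.* For $0<m<\eta\le1$, put $\omega:=\sqrt{\eta^2-m^2}$, $b:=\sqrt{(1-m)^2+\omega^2}$ and

$$\Sigma:=[0,1-m]\cup\{1-m+it:|t|\le\omega\}.$$

With $\xi=\zeta-(1-m)$, the function $\zeta\mapsto\xi\sqrt{1+\omega^2/\xi^2}$ maps the complement of $\Sigma$ conformally onto the complement of $[-b,\omega]$. It fixes $\infty$ and sends $1$ to $\eta$. Composing it with an inverse Joukowski map gives a conformal map $\Phi$ onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and

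$$|\Phi(1)|=\frac{1+\sigma}{1-\sigma},\qquad\sigma:=\sqrt{\frac{\eta-\omega}{\eta+b}}=\frac m{\sqrt{(\eta+\omega)(\eta+b)}}.$$

At $(m,\eta)=(\gamma\mu,\gamma L)$ we have $\sigma<s$, because $\omega>0$ and $\eta+b>1$. By continuity, we can fix $\gamma\mu<m<\eta<\gamma L$ with $\sigma\le s$. The maximum principle for $p/\Phi^n$ then gives the Bernstein–Walsh inequality

$$|p(1)|\le\varrho^{-n}\max_\Sigma|p|$$

for all complex polynomials $p$ of degree at most $n$.

These polynomials form a finite-dimensional space. Hence there is a finite set $\Sigma_0\subset\Sigma\setminus\{0\}$ such that $\max_\Sigma|p|\le2\max_{\Sigma_0}|p|$ for all of them. By the Hahn–Banach theorem, there are $c_\zeta\in\mathbb C$ with

$$p(1)=\sum_{\zeta\in\Sigma_0}c_\zeta p(\zeta),\qquad\sum_{\zeta\in\Sigma_0}|c_\zeta|\le2\varrho^{-n}.$$

Put $\pi_\zeta:=|c_\zeta|/\sum_{\zeta'}|c_{\zeta'}|$. The Cauchy–Schwarz inequality gives

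$$|p(1)|\le2\varrho^{-n}\Big(\sum_\zeta\pi_\zeta|p(\zeta)|^2\Big)^{1/2}.$$

Regard $Y:=\mathbb C^{\Sigma_0}$ as a real Euclidean space, and let $y_*:=(\sqrt{\pi_\zeta})_\zeta$. On a coordinate with real $\zeta$, let $S=0$ and $G=(1-m)/\zeta-1$. On a coordinate with $\zeta=1-m+it$, $t\ne0$, let $S=-it$ and $G=0$. In both cases $J$ acts as multiplication by $\zeta$, which proves (22). The operator $GJ$ acts as $1-m-\zeta$ in the first case and as $0$ in the second. The remaining claims follow. □

The operator $J$ is only a local model of a gradient projection map. A method might try to separate $\mathcal A$ from the projection by querying far from the solution, and the proof below has to rule this out. Its first step is Nemirovsky's rotation argument [12]. Its last step interpolates projections by a convex hull, as in [16].

**Theorem 3.6.** *Let $\dim H=\infty$, $0<\mu<L$, $0<\gamma\le1/L$ and $N\ge1$. For every gradient projection method with $N$ calls and every $x_0\in H$, there is a problem in $\mathcal P(\mu,L,0)$ with $x_*\ne x_0$ on which*

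$$\|\hat x-x_*\|\ge\frac12\left(\frac{1-\mu\sqrt{\gamma/L}}{1+\mu\sqrt{\gamma/L}}\right)^{2N+1}\|x_0-x_*\|.\tag{23}$$

*Its feasible set is a polytope with at most $N+1$ vertices.*

*Proof.* We answer the queries one at a time and then construct a problem that agrees with all the answers. Assume $x_0=0$, and take the data of Lemma 3.5 with $n=2N+1$. Fix orthonormal vectors $e,e'\in H$, and write points of $H$ as $w=y+te$ with $y\perp e$. Put

$$\varepsilon:=\frac{\min\{m-\gamma\mu,\ \gamma L-\eta\}}{2N},\qquad\delta_k:=(\varepsilon/8)^k,$$

$$\Lambda:=\max\{48/\delta_N,\ \exp(11/\varepsilon)\},\qquad R:=\Lambda^{2^N+1}.$$

*Step 1: hiding the solution.* On $Y$, define

$$\ell(y):=y_*+J(y-y_*),\qquad q(y):=\tfrac12\langle G(y-y_*),y-y_*\rangle,$$

$$Q(y):=q(\ell(y)),\qquad a(y):=\nabla q(\ell(y))=GJ(y-y_*).$$

Then

$$y-M(y-y_*)=\ell(y)+a(y).\tag{24}$$

Let $Y_j:=\operatorname{span}\{J^i(I-J)y_*:0\le i<j\}$, so that $\ell(Y_j)\subset Y_{j+1}$. For $y\in Y_n$, we have $y_*-y=p(J)y_*$ with $\deg p\le n$ and $p(1)=1$. Hence

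$$\operatorname{dist}(y_*,Y_n)\ge\tfrac12\varrho^n.\tag{25}$$

In particular, $\dim Y_j=j$ for $j\le n$. Otherwise $Y_n$ would be invariant under $J$, hence under $(I-J)^{-1}$, and it would contain $y_*$.

We build a linear isometry $U:Y\to e^\perp$ during the run. Before the query $w_k=y_k+t_ke$, it is defined on $Y_{2k}$. Extend it to $Y_{2k+1}$ so that $y_k\in UY_{2k+1}$, and then arbitrarily to $Y_{2k+2}$. After the last answer, extend it so that $\hat x\in UY_n\oplus\mathbb Re$, and then to all of $Y$.

Identify $Y$ with $UY$, and extend $S$ and $G$ by zero to $e^\perp$. The formulas above, and the norm bounds in Lemma 3.5, then hold on all of $e^\perp$. The values $\ell(y_k)$ and $Q(y_k)$ are determined when $w_k$ is answered, since they do not depend on later extensions of $U$.

*Step 2: near and far queries.* We maintain integers $j_-<j_+$, initially $0$ and $2^N$. Given a query $w$, let $j:=(j_-+j_+)/2$. If $\|w\|\le\Lambda^j$, call the query *near* and set $j_-:=j$. Otherwise call it *far* and set $j_+:=j$.

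After $N$ queries, $j_+=j_-+1$. With the final value $r:=\Lambda^{j_-}\ge1$, we have $\Lambda^2r\le R$ and

$$\|w\|\le r\ \text{ for near queries},\qquad\|w\|>\Lambda r\ \text{ for far queries}.\tag{26}$$

A near query $w=y+te$ receives the answer

$$x=\ell(y)+R^{-1}Q(y)e.\tag{27}$$

Since $\|y-y_*\|\le2r$, we have

$$\|a(y)\|\le2r,\qquad0\le Q(y)\le4r^2,\qquad\|x\|\le6r.\tag{28}$$

*Step 3: answers to far queries.* We maintain a function $b:H\to\mathbb R$, initially zero, and put $V(w):=(1-m)\langle w,e'\rangle-b(w)$. The function $b$ will be a sum of at most $N$ functions that are $\varepsilon$-Lipschitz, so $V$ is $2$-Lipschitz. We ensure that, after $k$ queries,

$$|V(w)|\ge\delta_k\|w\|\quad\text{for every far query }w\text{ made so far}.\tag{29}$$

Suppose that the next query $w_k$ is far, and put $\rho:=\delta_k\|w_k\|/8$. If some earlier far query lies within distance $\rho$ of $w_k$, leave $b$ unchanged. Then

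$$|V(w_k)|\ge\tfrac78\delta_k\|w_k\|-2\rho\ge\delta_{k+1}\|w_k\|.$$

Otherwise, add $\pm\varepsilon\max\{\rho-\|\cdot-w_k\|,0\}$ to $b$, with the sign chosen so that $|V(w_k)|\ge\varepsilon\rho=\delta_{k+1}\|w_k\|$. The added function vanishes at all earlier far queries, so (29) is preserved. By (26), it also vanishes on the ball $\|w\|\le r$.

Let $\mathbb B$ be the closed ball with centre $Re$ and radius $R$. A far query $w$ receives the answer

$$x=P_{\mathbb B}(u),\qquad u:=(1-m)w-Re-b(w)e'.$$

Later changes of $b$ do not affect this formula. We have $\langle u,e'\rangle=V(w)$ and $\|u-Re\|\le2R+2\|w\|$. Hence

$$\|x\|\ge|\langle x,e'\rangle|\ge\frac{\delta_N\|w\|R}{2R+2\|w\|}\ge\frac{\delta_N}4\min\{R,\|w\|\}\ge12r.\tag{30}$$

*Step 4: the operator.* Let $\chi(w)$ equal $1$ for $\|w\|\le r$, equal $0$ for $\|w\|\ge\Lambda r$, and equal $1-\log(\|w\|/r)/\log\Lambda$ in between. Define

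$$\Psi(w):=R^{-1}\big[(1-m)t\,a(y)-Q(y)e\big],$$

$$F(w):=Re+mw+\chi(w)\big[Sy-My_*+\Psi(w)\big],\qquad\gamma\mathcal A(w):=F(w)+b(w)e'.$$

On the ball $\|w\|\le\Lambda r$, we have $\|\Psi'(w)\|\le4(1+\|w\|)/R\le8/\Lambda$. Also $\Psi(y_*)=0$. So for $r<\|w\|<\Lambda r$, the bracket in the definition of $F$ has norm at most $3\|w\|$, while $\|\nabla\chi(w)\|=1/(\|w\|\log\Lambda)$.

Put $Se:=0$. Away from the spheres of radii $r$ and $\Lambda r$, we obtain

$$\big\|F'(w)-(mI+\chi(w)S)\big\|\le\frac8\Lambda+\frac3{\log\Lambda}\le\varepsilon.$$

The operator $mI+\chi(w)S$ has symmetric part $mI$ and norm at most $\eta$. The map $F$ is continuous, and a segment meets the two spheres in finitely many points. Integration along segments therefore shows that $F$ is $(m-\varepsilon)$-strongly monotone and $(\eta+\varepsilon)$-Lipschitz. Since $b$ is $N\varepsilon$-Lipschitz, $\mathcal A$ is $\mu$-strongly monotone and $L$-Lipschitz.

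*Step 5: the feasible set.* Treat $y_*$ as one more near query. Its answer under (27) is $y_*$. Let $K$ be the convex hull of all the answers.

For a query $w$ with answer $x$, put $\nu:=w-\gamma\mathcal A(w)-x$. By (8), to prove $T(w)=x$ it suffices to check that $\langle\nu,x'-x\rangle\le0$ for every answer $x'$.

Suppose first that $w$ is near. By (24),

$$\nu=\big(1-(1-m)t/R\big)\big(a(y)-Re\big),$$

and the scalar factor is positive. If $x'$ answers a near query $y'+t'e$, convexity of $q$ gives

$$\langle a(y)-Re,x'-x\rangle=\langle a(y),\ell(y')-\ell(y)\rangle-Q(y')+Q(y)\le0.$$

If $x'$ answers a far query, then $x'\in\mathbb B$, that is, $R\langle x',e\rangle\ge\frac12\|x'\|^2$. By (28) and (30),

$$\langle a(y)-Re,x'-x\rangle\le2r(\|x'\|+6r)+4r^2-\tfrac12\|x'\|^2\le0.$$

Now suppose that $w$ is far, so that $\nu\in N_{\mathbb B}(x)$. The required inequality holds for far answers because they lie in $\mathbb B$. If $\nu\ne0$, then $\nu$ is a positive multiple of $x-Re$, and $R\langle x,e\rangle=\frac12\|x\|^2$. For a near answer $x'$, (28) and (30) give

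$$\langle x-Re,x'-x\rangle=\langle x,x'\rangle-R\langle x',e\rangle-\tfrac12\|x\|^2\le6r\|x\|-\tfrac12\|x\|^2\le0.$$

Thus every answer is the value of $T$ for the problem $(\mathcal A,K)$, and the method returns $\hat x$ on this problem. Since $T(y_*)=y_*$, the solution is $x_*=y_*$, and $\|x_0-x_*\|=1$. Finally, $\hat x\in Y_n\oplus\mathbb Re$, so (25) gives (23). □

Let $N_\gamma(\epsilon)$ be the least number of calls with which some gradient projection method guarantees $\|\hat x-x_*\|\le\epsilon\|x_0-x_*\|$ on all of $\mathcal P(\mu,L,\lambda)$.

**Corollary 3.7.** *Let $\dim H=\infty$, $\mu<L$ and $0<\epsilon\le\gamma L\le\theta_0^2$, and let Assumption 3.1 hold. Then, with absolute implied constants,*

$$N_\gamma(\epsilon)=\Theta\Big(\frac{\kappa}{\sqrt{\gamma L}}\log\frac1\epsilon\Big).$$

*In particular, for $\kappa\ge2/\theta_0^2$ and $\epsilon\le\gamma L$, every stepsize satisfying (6) requires $\Omega(\kappa^{3/2}\log(1/\epsilon))$ calls. Algorithm 1 attains this order at $\gamma=\mu/L^2$.*

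*Proof.* The upper bound follows from (11), since $\epsilon\le\gamma L\le1/64$. For the lower bound, $s\le1/8$ gives $\log(1/\varrho)\le3s$. Hence (23) forces

$$3s(2N+1)\ge\log\frac1{2\epsilon}\ge\frac12\log\frac1\epsilon.$$

The last two claims follow from Corollary 3.4 and from the bound $\gamma L<2/\kappa$ in (7). □

**Remark 3.8.**

(a) At $\gamma=\theta_0^2/L$, and under Assumption 3.1, Algorithm 1 has complexity $O(\kappa\log(1/\epsilon))$, the order obtained in [14]. The unavoidable extra factor $\sqrt\kappa$ is therefore the cost of the stepsize rule (6).

(b) At $\gamma=\mu/L^2$, neither source of difficulty is enough by itself. If $K=H$, then $T$ reveals $\mathcal A$ and the order $\kappa$ is available. If $K$ is fixed and $\mathcal A$ is a gradient, Nesterov's method [13] has order $(\gamma\mu)^{-1/2}=\kappa$. The exponent $3/2$ appears when constraints and a non-gradient operator are present together.

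## 4 Examples

Algorithm 1 stores three vectors, whereas (4) and (5) store two. Two explicit examples show that, with constant coefficients, the third vector cannot be dropped.

Consider any scheme with constant real coefficients of the form

$$w_k=(1-\tau)x_k+\tau z_k,\qquad x_{k+1}=(1-\alpha)w_k+\alpha T(w_k),\qquad x_0=z_0,$$

in which $z_{k+1}$ is an affine combination of $x_k,z_k,w_k,x_{k+1}$. This includes (5) for every $\theta\ge0$. It also includes (4) with constant parameters and $x_{-1}=x_0$, by taking $z_k=x_{k-1}$.

Put $g_k:=w_k-T(w_k)$. Then $z_{k+1}-x_{k+1}=\beta(z_k-x_k)+\beta'g_k$ for some constants $\beta,\beta'$. Eliminating $x_k$ and $z_k$ gives

$$w_{k+1}=w_k+\beta(w_k-w_{k-1})-c_0g_k-c_1g_{k-1},\qquad w_{-1}:=w_0,\quad g_{-1}:=0,\tag{31}$$

with $c_0=\alpha-\tau\beta'$ and $c_1=-\alpha\beta$. In this section, $\mu<L$, $0<\gamma\le1/L$, $m:=\gamma\mu$ and $\omega:=\gamma\sqrt{L^2-\mu^2}$.

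**Example 4.1.** Let $K=H$, and identify a plane in $H$ with $\mathbb C$. Let $\gamma\mathcal A$ be multiplication by $f:=m+i\omega$ on this plane, and by $m$ on its orthogonal complement. Then $x_*=0$, and $T(w)=(1-f)w$ on the plane.

**Example 4.2.** Given $f\in[m,1)$, choose $G\ge0$ with $1-f=(1-m)/(1+G)$. Fix a unit vector $e$, and let

$$\gamma\mathcal A(w):=e+mw,\qquad K:=\{y+te:\ y\perp e,\ t\ge\tfrac G2\|y\|^2\}.$$

Then $x_*=0$. For small $w=y+te$, (8) shows that $T(w)=y^++t^+e$ satisfies

$$y^+=\frac{(1-m)y}{1+\sigma G},\qquad t^+=\tfrac G2\|y^+\|^2,\qquad\sigma=1+t^+-(1-m)t.$$

Hence $T(w)=(1-f)y+O(\|w\|^2)$ as $w\to0$.

**Theorem 4.3.** *Let $\dim H\ge3$, $0<\mu<L$, $0<\gamma\le1/L$, $\beta,c_0,c_1\in\mathbb R$ and $q\in(0,1)$. Suppose that, for each problem in $\mathcal P(\mu,L,0)$, there is a constant $C'$ such that (31) satisfies $\|T(w_k)-x_*\|\le C'q^k\|w_0-x_*\|$ for all $w_0$ and $k$. Then*

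$$1-q\le\frac8{\kappa^2-1}+\frac{8\gamma\mu}{1-\gamma\mu}.\tag{32}$$

*In particular, $q\ge1-24/(\kappa^2-2)$ if (6) holds and $\kappa\ge2$.*

*Proof.* Use Example 4.1 directly. In Example 4.2, start from $w_0=\epsilon y$ with a unit vector $y\perp e$, divide by $\epsilon$, and let $\epsilon\to0$ for each fixed $k$. It follows that the scalar version of (31), with $g_k=fw_k$ for $k\ge0$ and $w_0=1$, satisfies $w_k=O(q^k)$ for each $f\in[m,1)\cup\{m+i\omega\}$.

The generating function of this scalar sequence is

$$\sum_{k\ge0}w_k\zeta^{-k}=\frac{\zeta(\zeta-\beta)}{\chi_f(\zeta)},\qquad\chi_f(\zeta):=(\zeta-1)(\zeta-\beta)+f(c_0\zeta+c_1).$$

If $c_0\beta+c_1=0$, then (31) reduces to $w_{k+1}=w_k-c_0g_k$, and we may take $\beta=c_1=0$. Otherwise $\chi_f(\beta)\ne0$. In both cases no nonzero root of $\chi_f$ is cancelled, so all its roots have modulus at most $q$. By continuity, this also holds at $f=1$.

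Substitute $\zeta=1-\xi$ and put $h:=c_0+c_1$. Then both roots of

$$\xi^2-(1-\beta+c_0f)\xi+hf=0$$

satisfy $1-q\le\operatorname{Re}\xi\le2$. Put $a:=1-\beta+c_0m$. The sums of the roots at $f=m$ and $f=1$ show that

$$0<a\le4,\qquad c_0\le\frac4{1-m}.$$

At $f=m$ the polynomial is real, so $hm=\xi_1\xi_2>0$, and

$$\frac a{hm}=\frac1{\xi_1}+\frac1{\xi_2}\le\frac2{1-q}.$$

At $f=m+i\omega$, write $\xi_j=u_j+iv_j$. Expanding $\xi_1+\xi_2=a+ic_0\omega$ and $\xi_1\xi_2=hm+ih\omega$ gives the Routh–Hurwitz identity

$$a^2hm+ac_0h\omega^2-h^2\omega^2=u_1u_2\big[a^2+(v_1-v_2)^2\big]>0.$$

Thus $h/a<am/\omega^2+c_0$, and

$$1-q\le\frac{2mh}a\le\frac{8m^2}{\omega^2}+\frac{8m}{1-m}.$$

This is (32). The last claim follows because (7) gives $m<2/\kappa^2$. □

**Remark 4.4.** The second algorithm of [18] has variable coefficients, but it forms only convex combinations. For $K=H$, $\mathcal A=\mu I$ and $\gamma\mu<1$, induction shows that its iterates $x_k,z_k$ are multiples of $x_0$ with factors at least $(1-\gamma\mu)^k$. By (7), its worst-case rate is therefore at least $1-2/\kappa^2$.

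## 5 Conclusion

In infinite dimension, for small $\gamma L$ and $\epsilon$ and under Assumption 3.1, solving a strongly monotone QVI from its gradient projection map takes $\Theta\big(\kappa(\gamma L)^{-1/2}\log(1/\epsilon)\big)$ evaluations. Under the hypotheses of [18] with large $\kappa$, retuning the constant coefficients of C-FISTA cannot improve the order $\kappa^2$. One more stored vector improves it to $\kappa^{3/2}$ at $\gamma=\mu/L^2$, and no deterministic rule using this map does better in order.

We have not computed the absolute constants in Theorem 3.3. Theorem 3.6 does not cover randomized methods, methods that vary the stepsize, or methods that also read the values of $\mathcal A$.
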